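# ON THE EXACT ORDER OF THE WORST-CASE LOSS IN UNIVERSAL ORDERING AND DISCRIMINATION OF INDIVIDUAL SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strings of length $n$ are to be listed so that none comes much later than it does in the order of decreasing probability under an unknown unifilar finite-state source. For every fixed machine we determine, up to constant factors, the least possible maximum of the ratio between the two ranks, over all strings and all sources on that machine. It is $n^{(d-1)/2}$ for a strongly connected machine with $d$ free parameters. In general it is $n^a(\log n)^b$, with $a$ and $b$ read off the state graph. For strongly connected machines, the expected ratio can be of smaller order only on a parameter set of vanishing volume. This includes the case $d=2$ left open by Weinberger, Ziv, and Lempel. We also find the optimal excess rate of nested universal discriminators to within $O(1/n)$.

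## SUMMARY

A machine $F$ over an alphabet $A$ of $\alpha\ge2$ letters consists of a set $S$ of $k$ states, a next-state function $f:S\times A\to S$, and an initial state $z_0$ from which all states are reachable. We regard $e=(s,a)\in E=S\times A$ as an edge from $s(e)=s$ to $f(s,a)$. The *type* $N(x)$ of $x\in A^n$ records how often $x$ traverses each edge. A source on $F$ is a vector $\theta$ of conditional probabilities $\theta_{sa}=p(a|s)$. It has $d=(\alpha-1)k$ free parameters, and

$$P_\theta(x)=\prod_{e\in E}\theta_e^{N_e(x)}.$$

An *ordering* is a bijection $M:A^n\to\{1,\dots,\alpha^n\}$. Let $M_\theta$ order the strings by decreasing $P_\theta$. Here and below, ties are broken lexicographically. We want one ordering $M$ for which $M(x)/M_\theta(x)$ is small, whatever $\theta$ and $x$ may be.

Weinberger, Ziv, and Lempel [1] studied the expectation of this ratio for ergodic sources. They showed that ordering by empirical entropy keeps it polynomial in $n$. For $d>2$, they showed that some positive power of $n$ is unavoidable outside a parameter set of vanishing volume. The powers are not specified in [1], and the case $d=2$ is left open. Our first result gives the correct power and bounds the exceptional set.

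**Theorem 1:** Let $F$ be strongly connected, let $0<\beta\le1$, and let $\Gamma$ be a compact set of positive parameter vectors that excludes the uniform one. There is a constant $C$ such that, for all sufficiently large $n$, every ordering $M$, and every $\Lambda>0$, the set

$$\{\theta\in\Gamma:\ P_\theta[M(x)\le\Lambda M_\theta(x)]\ge\beta\}$$

can be covered by at most $C\Lambda\sqrt n$ balls of radius $n^{-1/2}$. Consequently, for any sequence of orderings and any $\eta_n\to0$,

$$E_\theta\left[\frac{M(x)}{M_\theta(x)}\right]\ge\eta_n\,n^{(d-1)/2}$$

for all $\theta$ outside a set whose volume tends to zero.

Theorem 1 is a counterpart of Rissanen's bound for noiseless coding [2], whose packing idea it uses. The coefficient $(d-1)/2$ is known from coding without the prefix condition. Kosut and Sankar [3] found it for memoryless sources, Beirami and Fekri [4] treated the average length, and Iri and Kosut [5] treated exponential families, including irreducible aperiodic Markov ones. Those results concern the mean or a fixed quantile of $\log M$, and do not control individual strings.

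For individual strings, merging lists as in Feder and Lapidoth [6] and Elkayam and Feder [7] bounds the ratio by the number of lists merged. Miyamoto and Yang [8, Lemmas 2, 6, 7] treat unifilar sources, with ties counted against the source. Their bound is $O(n^{d/2})$ times a further polynomial factor from the size of a type class. We now give the exact order for every machine, ergodic or not.

A *component* is a strongly connected component of the state graph that contains an edge. It is *closed* if no edge leaves it. Its *dimension* is its number of internal edges minus its number of states. Thus the components of dimension zero are the simple cycles, and closed components have positive dimension.

A *chain* is a sequence $G_1,\dots,G_m$ of distinct components, each reachable from the preceding one, with $G_m$ closed. Let $d_i$ be their dimensions, let $D=\sum_i d_i$, and let $\ell$ be the number of cycles among them. Define

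$$\Phi_F(n)=\max_{\text{chains}}\begin{cases}n^{(D-1)/2},&m=1,\\[2pt] n^{D/2}(\log n)^{\min(\ell,\,m-2)},&m\ge2.\end{cases}\tag{1}$$

For an output function $g\in\mathbb R^E$, let $M_g$ order the strings by decreasing *score* $\langle g,N(x)\rangle$. Following the merging principle of [6], [7], let $M_F^*$ order them by increasing

$$\mu(x)=\min_g M_g(x).$$

Finally, put $\overline M_\theta(x)=|\{y:P_\theta(y)\ge P_\theta(x)\}|$, so that $\overline M_\theta\ge M_\theta$. The following is our main result.

**Theorem 2:** For every machine $F$ there are constants $c_F,C_F>0$ such that, for all $n\ge3$:

a) For every ordering $M$ there are a positive $\theta$ and a string $x$ with $M(x)\ge c_F\,\Phi_F(n)\,\overline M_\theta(x)$.

b) For every string $x$ and every $\theta$, zero entries allowed, $M_F^*(x)\le C_F\,\Phi_F(n)\,M_\theta(x)$. The same holds with any $M_g$ in place of $M_\theta$.

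For a strongly connected machine, $\Phi_F(n)=n^{(d-1)/2}$. Hence the order that Theorem 1 imposes on the average, for most sources, is attained for every string and every source simultaneously. Other machines behave differently. For instance, the binary machine that counts ones up to $k-1$, where $k\ge2$, has $\Phi_F(n)=\sqrt n\,(\log n)^{k-2}$.

If the machine is unknown, enumerate all machines as $F_1,F_2,\dots$, and let $M_u$ order the strings by increasing $\min_j j(j+1)M^*_{F_j}(x)$. At most $\sum_j v/(j(j+1))=v$ strings have value at most $v$. Therefore $M_u\le j(j+1)M^*_{F_j}$, and this one ordering satisfies Theorem 2(b) for all machines, with larger constants $C_F$.

Two examples at the end of the paper delimit Theorem 2(b). The empirical-entropy ordering of [1] can miss the bound by a factor of order $\sqrt n$. For non-unifilar sources with three states, every ordering has worst-case ratio $\alpha^n$.

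We turn to discrimination, as formulated in [1]. A discriminator on $F$ accepts the set $S_1$ of strings whose score under some $g$ exceeds a threshold. Let $\mathcal F$ be a family of machines. A *universal discriminator with excess rate $\varepsilon$* is a nested family of sets $S_U(1)\subseteq\dots\subseteq S_U(\alpha^n)$ such that

$$S_1\subseteq S_U(|S_1|)\qquad\text{and}\qquad|S_U(t)|\le t\,\alpha^{n\varepsilon}$$

for all $t$ and all nonempty sets $S_1$ accepted on machines of $\mathcal F$. (In [1] the sets are indexed by $\lambda$, where $t=\alpha^{(1-\lambda)n}$.) Let $\varepsilon_n(\mathcal F)$ be the least excess rate. Its order $(\log n)/n$ was found in [1] for $d>2$.

**Theorem 3:** For every finite family $\mathcal F$ of machines,

$$\varepsilon_n(\mathcal F)=\frac1n\log_\alpha\max_{F\in\mathcal F}\Phi_F(n)+O\!\left(\frac1n\right).$$

In particular, for the family of all machines with at most $k$ states,

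$$\varepsilon_n=\frac{(\alpha-1)k-1}{2}\cdot\frac{\log_\alpha n}{n}+O\!\left(\frac1n\right).$$

## NOTATION FOR THE PROOFS

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the maximum norm. Constants $c,C>0$ depend only on $F$ and on quantities declared fixed. We assume that $n$ is large, since bounded $n$ can be absorbed in the constants of Theorem 2.

For a vector $Y$ on the edges, let $Y_s=\sum_aY_{sa}$. For $Y\ge0$, put

$$H(Y)=\sum_eY_e\log\frac{Y_{s(e)}}{Y_e}=\min_p\,\langle Y,-\log p\rangle.\tag{2}$$

The minimum is over conditional probabilities and is attained at $p_e=Y_e/Y_{s(e)}$. Thus $H$ is concave and homogeneous of degree one.

A vector is *balanced* if inflow equals outflow at each state. Let $V$ be the space of balanced vectors of sum zero. For a component $G$, let $Q_G$ be the polytope of balanced probability vectors on its internal edges. It contains a positive vector and has the dimension of $G$. Its direction space $V_G$ consists of the vectors of $V$ supported on $G$.

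If $G$ is closed, let $\pi\in Q_G$ be the stationary edge distribution under equiprobable letters. Then $H(\pi)=\log\alpha$, and

$$\log\alpha-H(q)\ge c\|q-\pi\|^2\qquad(q\in Q_G).\tag{3}$$

Indeed, by the inequalities of Pinsker and Jensen, the left side is at least $\frac12(\sum_e|q_e-q_{s(e)}/\alpha|)^2$. The linear map $y\mapsto(y_e-y_{s(e)}/\alpha)_e$ vanishes at $\pi$, and it is injective on $V_G$ because the stationary distribution is unique.

An edge lying in no component is a *bridge*. A string uses each bridge at most once. If it visits the components $G_1,\dots,G_m$, we write $N^i$ for the restriction of its type to the internal edges of $G_i$, and $n_i$ for the sum of $N^i$.

## PROOFS OF THE LOWER BOUNDS

**Lemma 1:** Let $P_1,\dots,P_J$ be distributions on $A^n$. Put $\overline M_j(x)=|\{y:P_j(y)\ge P_j(x)\}|$ and $\iota_j(x)=\lfloor-\log_2P_j(x)\rfloor$. Let $M$ be an ordering and $R$ an integer. Suppose that disjoint sets $B_j$ satisfy:

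- $P_j(B_j)\ge\beta$;
- $P_j(B_j\cap\{\iota_j=i\})\le\kappa$ for every $i$;
- $\iota_j<R$ and $M\le\Lambda\overline M_j$ on $B_j$.

Then $J\le32\Lambda\kappa R/\beta^2$.

*Proof:* Interchanging sums gives

$$\sum_{x\in B_j}P_j(x)^2\,\overline M_j(x)\le\sum_{y:P_j(y)>0}\ \sum_{i\ge\iota_j(y)}\kappa2^{-i}\le4\kappa.$$

By Markov's inequality, the subset $B_j'\subseteq B_j$ on which $P_j\overline M_j\le8\kappa/\beta$ has probability at least $\beta/2$.

Fix $i$. Every string in $\bigcup_j(B_j'\cap\{\iota_j=i\})$ has $M(x)\le16\Lambda\kappa2^i/\beta$, so there are at most that many of them. Each has probability at most $2^{-i}$ under its own $P_j$. Summing over $i$ gives $J\beta/2\le16\Lambda\kappa R/\beta$. ∎

We next construct the sources to which Lemma 1 will be applied. Fix a path from $z_0$ into a closed component, and let $G_1,\dots,G_m$ be all the components it visits. For $i<m$, let $b_i$ be the state from which it leaves $G_i$. Fix compact sets $Q_i'\subseteq Q_{G_i}$ of positive vectors such that:

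- if $m=1$, then $\pi\notin Q_1'$;
- if $m\ge2$, then $H(Q'_{i_0})\cap H(Q'_m)=\emptyset$ for a designated index $i_0<m$.

Let $\bar u$ be the largest power of two not exceeding $n/(4m)$. Choose points $q^i\in Q_i'$. For $i<m$, choose powers of two $u_i\in[\sqrt n,\bar u]$, with $u_i=\bar u$ whenever $i=i_0$ or $d_i>0$.

These choices define a source $P$. Inside $G_i$ it uses the probabilities $p^i_e=q^i_e/q^i_{s(e)}$, except that at $b_i$ it takes the next bridge of the path with probability $1/u_i$, and uses $p^i$ otherwise. At states of the path outside the components, it follows the path with probability one. Elsewhere it is arbitrary.

Let $B$ be the set of strings that use exactly the bridges of the path and satisfy

$$u_i\le n_i<2u_i\quad(i<m),\qquad\|N^i-n_iq^i\|\le T\sqrt n\quad(i\le m).$$

On $B$ we have $n_i\ge n/(8m)$ whenever $d_i>0$.

**Lemma 2:** For every sufficiently large fixed $T$, uniformly in the choices of $q^i$ and $u_i$:

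a) $P(B)\ge c$. If $m=1$, then $P(B)\ge1-C/T^2$, with $C$ independent of $T$.

b) On $B$, the integer $\iota=\lfloor-\log_2P\rfloor$ is $O(n)$. For each $j$, the probability $P(B\cap\{\iota=j\})$ is $O(n^{-1/2})$ if $m=1$, and $O(n^{-1})$ if $m\ge2$.

*Proof:* Let $P^i$ be the law of the walk in $G_i$ with probabilities $p^i$, started where the path enters $G_i$. Let $y^i$ be the part of $x\in B$ inside $G_i$. Since $(1-1/u)^{2u}\ge1/16$ for $u\ge2$,

$$P(x)\asymp\prod_{i\le m}P^i(y^i)\prod_{i<m}u_i^{-1},\tag{4}$$

with equality when $m=1$.

a) Under $P^i$, the counts after $r$ steps satisfy $E\|N-rq^i\|^2\le Cr$. This standard bound follows from Poisson's equation, which writes each coordinate as a bounded term plus a martingale with bounded increments. It requires only irreducibility, and it is uniform on $Q_i'$. Chebyshev's inequality now settles the case $m=1$.

For $i<m$, sum over $r\in[u_i,2u_i)$ the probability that the walk is at $b_i$ at time $r$ and has $\|N-rq^i\|\le T\sqrt n$. The sum is at least

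$$u_iq^i_{b_i}-O(\sqrt{u_i})-Cu_i/T^2\ge cu_i.$$

The last walk satisfies its constraint with probability at least $1/2$, whatever its length. Summing (4) proves (a).

b) The first assertion follows from (4). The $P^i$-probability of a given $N^i$ is at most a product of multinomial probabilities, one for each state. If $d_i>0$, each has at least $cn$ trials and cell probabilities bounded away from zero, so the product is $O(n^{-d_i/2})$. Hence each type in $B$ has probability at most

$$Cn^{-D/2}\prod_{i<m}u_i^{-1}.\tag{5}$$

Choose $d_i$ edges that give coordinates on $V_{G_i}$, and let $v^e$ be the dual basis vectors. For these edges, put $\xi_e=N_e-\lfloor n_iq^i_e\rfloor$ and $\gamma_e=\langle v^e,-\log p^i\rangle$. A type in $B$ is determined by its final state, the lengths $n_i$ for $i<m$, and the $D$ integers $\xi_e=O(\sqrt n)$.

The vector $N^i-n_iq^i$ has sum zero and bounded imbalance. It therefore equals $\sum\xi_ev^e+O(1)$, summed over the chosen edges of $G_i$. By (4),

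$$-\log P(x)=\sum_{i<m}\log u_i+\sum_in_iH(q^i)+\sum_e\gamma_e\xi_e+O(1).\tag{6}$$

If $m=1$, then (2) and (3) give $\langle\pi-q^1,-\log p^1\rangle\ge\log\alpha-H(q^1)\ge c$. So $|\gamma_e|\ge c$ for some $e$. With the other data fixed, only $O(1)$ values of this $\xi_e$ give $\iota=j$. There are thus $O(n^{(D-1)/2})$ such types.

If $m\ge2$, fix all the data except $n_{i_0}$. Since $n_{i_0}+n_m$ is then fixed, the slope of (6) in $n_{i_0}$ is $H(q^{i_0})-H(q^m)$, which is bounded away from zero. There are thus $O(\bar u^{-1}n^{D/2}\prod_{i<m}u_i)$ types with $\iota=j$.

In both cases, multiplying by (5) proves (b). ∎

*Proof of Theorem 1:* Use the construction with $m=1$ and no bridges. Let $Q_1'$ be the set of stationary edge distributions of the sources in $\Gamma$, and choose $T$ so that $P(B)\ge1-\beta/2$. The map $q\mapsto\theta$ is Lipschitz on $Q_1'$. Hence, for a suitable constant $T'$, sources at distance more than $T'/\sqrt n$ have disjoint sets $B$.

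Take a maximal set $\theta_1,\dots,\theta_J$ with this separation inside the set to be covered. Intersect the $j$th set $B$ with $\{M\le\Lambda M_{\theta_j}\}$, which leaves probability at least $\beta/2$. Lemma 1, with $\kappa=O(n^{-1/2})$ and $R=O(n)$, gives $J\le C\Lambda\sqrt n$. The balls of radius $T'/\sqrt n$ about the $\theta_j$ cover the set, and each is covered by $O(1)$ balls of radius $n^{-1/2}$.

If the expected ratio is below $\eta_nn^{(d-1)/2}$ at some $\theta\in\Gamma$, Markov's inequality puts $\theta$ in the covered set for $\beta=1/2$ and $\Lambda=2\eta_nn^{(d-1)/2}$. That set has volume $O(\eta_n)$. Since the complement of $\Gamma$ can be given arbitrarily small volume, the last assertion follows. ∎

*Proof of Theorem 2(a):* Inserting a component into a chain does not decrease the expression in (1). So the maximum is attained by the chain of all components visited by some path, and we use that path in the construction. If $m\ge2$, choose $i_0<m$ with $d_{i_0}>0$ when possible, and $i_0=1$ otherwise. Take the $Q_i'$ to be small closed neighborhoods in $Q_{G_i}$ of positive points. They can be made to satisfy the required conditions, because $H$ is not constant on $Q_{G_m}$.

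Let each $q^i$ range over $\Omega(n^{d_i/2})$ points of $Q_i'$ at mutual distance more than $16mT/\sqrt n$. Let each $u_i$ range over all its permitted values. Different choices give disjoint sets $B$. The number of choices is $J\ge cn^{D/2}$ if $m=1$. If $m\ge2$, exactly $\min(\ell,m-2)$ of the $u_i$ are free, so

$$J\ge cn^{D/2}(\log n)^{\min(\ell,m-2)}.$$

Let $\Lambda$ be the largest value of $M(x)/\overline M_j(x)$ over $j$ and $x\in B_j$. Lemmas 1 and 2 give $\Lambda\ge cJ/\sqrt n$ if $m=1$, and $\Lambda\ge cJ$ otherwise. In both cases $\Lambda\ge c\Phi_F(n)$.

Finally, perturb the maximizing source slightly to make it positive. All strict inequalities between string probabilities persist, so $\overline M(x)$ does not increase. ∎

## PROOF OF THE UPPER BOUND

Let $W_t=\{x:\mu(x)\le t\}$. We shall prove that

$$|W_t|\le C\,\Phi_F(n)\,t\qquad(t\ge1).\tag{7}$$

This implies Theorem 2(b), because $M_F^*(x)\le|W_{\mu(x)}|$ and $\mu\le M_\theta$ for every $\theta$. To see the latter when $P_\theta(x)>0$, take $g=\log\theta$, with $\log0$ replaced by a sufficiently negative number. When $P_\theta(x)=0$, take $g=0$.

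The set $W_t$ is a discrete analogue of the *wet part* of a convex body. We bound it by reflecting types about one another. This device comes from the use of Macbeath regions by Bárány and Larman [9]; see [10] for log-concave measures. We divide the types into cells, show that each cell contributes $O(t)$ strings, and count the cells that matter.

Let $w(N)$ be the number of strings of type $N$. Suppose that $N$ is a nonnegative integer vector of sum $n$ whose outflow minus inflow at each state $s$ is $\mathbf 1[s=z_0]-\mathbf 1[s=z]$. Whittle's formula [11], in its spanning-tree form, states that

$$w(N)=\tau(N)\,\frac{\prod_sN_s!}{\prod_eN_e!},\qquad\tau(N)=\sum_{\mathcal T}\prod_{e\in\mathcal T}\frac{N_e}{N_{s(e)}}\le1.\tag{8}$$

Here $\mathcal T$ ranges over the trees directed toward $z$ that span $\{s:N_s>0\}\cup\{z\}$. Whether $\tau(N)$ is positive depends only on $z$ and the support of $N$. When positive, it is at least $n^{-k}$. Together with Stirling's formula, this gives two facts.

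**(P1)** If $N$ is a type, $v\in V$ is an integer vector, and $N+v$ is nonnegative with the same support as $N$, then $N+v$ is a type.

**(P2)** For a type $N$, write $w(N)=\chi(N)\exp H(N)$. Then $|\log\chi(N)|\le C\log n$. If a type $N'$ has the same final state and $N_e/2\le N_e'\le2N_e$ for all $e$, then $\chi(N')\asymp\chi(N)$.

We also use the fact that a bounded change in the counts changes $H$ by $O(\log n)$.

Fix an integer $K\ge121$ such that, for every $E'\subseteq E$, the space of vectors in $V$ supported on $E'$ has a basis of integer vectors of norm less than $K$. The *class* of a type consists of its final state and the numbers $\min(N_e,K)$. There are $O(1)$ classes. A class determines the bridges used and the components visited.

**Lemma 3:** All but $Ct$ strings of $W_t$ satisfy

$$|H(N(x))-\log t|\le C\log n.\tag{9}$$

*Proof:* The types with $w(N)<t(n+1)^{-|E|}$ contain at most $t$ strings in all.

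Next let $M_g(x)\le t$, and suppose that $N=N(x)$ has $w(N)>n^bt$, where $b$ is a large constant. Let $v$ be one of the basis vectors for $E'=\{e:N_e\ge K\}$. By (P1) and (P2), both $N+v$ and $N-v$ are types containing more than $t$ strings. Neither can have a higher score than $N$, so $\langle g,v\rangle=0$.

The difference of two types in the class of $N$ belongs to $V$ and is supported on $E'$. Hence the score is constant on the class, and $x$ is one of its first $t$ strings in lexicographic order. There are $O(t)$ such strings over all classes. The remaining strings of $W_t$ satisfy (9), by (P2). ∎

For $u\ge1$, the *$u$-label* of a nonnegative vector $q$ is $(\lfloor\sqrt{uq_e}\rfloor)_e$. From now on, $u_i$ denotes the largest power of $9/8$ not exceeding $n_i$, with $u_i=0$ if $n_i=0$. A *cell* is the set of types with a given class, given scales $u_i$, and a given $u_i$-label of $N^i/n_i$ for each $i$ with $n_i>0$.

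**Lemma 4:** If $N$ and $N^*$ lie in one cell, then $N'=2N^*-N$ is a type, and

$$w(N)\,w(N')\ge c\,w(N^*)^2.$$

*Proof:* Put $\lambda_s=n_i/n_i^*$ if $s\in G_i$ and $n_i^*>0$, and $\lambda_s=1$ otherwise. Then $|\lambda_s-1|<1/8$. Write $N_e=\lambda_{s(e)}N_e^*+v_e$. We claim that

$$|v_e|\le4\sqrt{N_e^*}.\tag{10}$$

This is clear if $N_e^*=0$ or if $e$ is a bridge, since the classes agree. Otherwise, equality of labels gives $|\sqrt{N_e}-\sqrt{\lambda_{s(e)}N_e^*}|<\sqrt{9/8}$. Hence $|v_e|\le\frac98(2\sqrt{N_e^*}+1)$, which proves (10).

If $N_e^*<K$, then $N_e=N_e^*$. If $N_e^*\ge K$, then

$$|N_e-N_e^*|\le N_e^*/8+4\sqrt{N_e^*}\le N_e^*/2.$$

By (P1) and (P2), $N'$ is a type and $\chi(N)\asymp\chi(N^*)\asymp\chi(N')$.

Let $p_e=N_e^*/N^*_{s(e)}$ on the common support. Bounding relative entropy by the chi-square divergence at each state gives

$$0\le\langle N,-\log p\rangle-H(N)\le\sum_e\frac{(v_e-p_ev_{s(e)})^2}{p_eN_{s(e)}}.$$

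Each denominator is at least $N_e^*/2$. Each numerator is $O(N_e^*)$, by (10) and the bound $p_e|v_{s(e)}|\le4\alpha p_e\sqrt{N^*_{s(e)}}\le4\alpha\sqrt{N_e^*}$. So the sum is $O(1)$.

The same argument applies to $N'$, with $2-\lambda_s$ and $-v$ in place of $\lambda_s$ and $v$. Since $\langle N+N',-\log p\rangle=2H(N^*)$, we obtain $H(N)+H(N')\ge2H(N^*)-C$. ∎

**Lemma 5:** At most $Ct$ strings of $W_t$ have their types in any one cell.

*Proof:* For each such string $x$, choose $g_x$ with $M_{g_x}(x)\le t$. Let $X$ be a set of these strings whose types lie in an affine subspace $L\subseteq\mathbb R^E$. We show that, after $O(t)$ strings are deleted, either none remain or the remaining types lie in a proper affine subspace of $L$. At most $|E|+1$ repetitions then prove the lemma.

First delete the strings $x$ for which $\langle g_x,\cdot\rangle$ is constant on $L$. Each is among the first $t$, in lexicographic order, of all strings with types in $L$. So at most $t$ are deleted.

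Among the remaining strings, if any, choose $x^*$ whose type $N^*$ maximizes $w$. Let $g=g_{x^*}$ and

$$L'=\{Y\in L:\langle g,Y-N^*\rangle=0\}\subsetneq L.$$

Let $N\notin L'$ be the type of a remaining string. Exactly one of $N$ and $2N^*-N$ has a strictly higher score than $N^*$; call it $\psi(N)$. By Lemma 4 and the choice of $N^*$, we have $w(\psi(N))\ge c\,w(N)$.

The map $\psi$ is at most two-to-one, and all strings of type $\psi(N)$ precede $x^*$ in $M_g$. Hence these types $N$ contain at most $2t/c$ strings. Deleting them leaves only types in $L'$. ∎

It remains to count cells. Let $\mathcal N_u(Y)$ be the number of $u$-labels of points of a set $Y$. Put

$$\Delta(q,q')=\max_e\left|\sqrt{q_e}-\sqrt{q'_e}\right|\le\|q-q'\|^{1/2}.$$

**Lemma 6:** Let $G$ be a component of dimension $r$. Then $\mathcal N_u(Q_G)\le Cu^{r/2}$.

Suppose further that $r\ge1$. Let $Z\subseteq Q_G$ be compact and convex, with boundary $\partial Z$ in the affine hull of $Q_G$. If every point of $Y\subseteq Q_G$ is within $\Delta$-distance $\zeta$ of $\partial Z$, then

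$$\mathcal N_u(Y)\le Cu^{(r-1)/2}(1+\zeta\sqrt u),$$

where $C$ does not depend on $Z$.

*Proof:* Divide $Q_G$ into $O(1)$ parts, on each of which a fixed enumeration of the edges makes $q_e$ nondecreasing. For one part, scan the edges in that order. Keep an edge if its coordinate functional on $V_G$ is independent of those already kept. This gives a set $I$ of $r$ edges, and every other functional is a combination of earlier ones from $I$.

Suppose that $q,q'$ lie in this part and their labels agree on $I$. For $e\in I$,

$$|q_e-q'_e|\le u^{-1/2}\left(\sqrt{q_e}+\sqrt{q'_e}\right).$$

Earlier coordinates are no larger than later ones, so the same inequality holds for every edge, with an extra constant factor. Thus $\Delta(q,q')\le Cu^{-1/2}$. Up to a constant factor, it therefore suffices to count labels restricted to $I$. These lie in $\{0,\dots,\lfloor\sqrt u\rfloor\}^I$, which proves the first bound.

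For each $q\in Y$ in the part, choose $\bar q\in\partial Z$ with $\Delta(q,\bar q)\le\zeta$. Choose a nonzero functional $\sum_{e\in I}\nu_ey_e$ whose maximum over $Z$ is attained at $\bar q$. Group the points by a sign vector $\sigma\in\{\pm1\}^I$ with $\sigma_e\nu_e\ge0$.

Suppose that, in one group, the restricted label of $q'$ equals that of $q$ plus $j\sigma$, where $j\ge1+2\zeta\sqrt u$. Then $\sigma_e(\bar q'_e-\bar q_e)>0$ for all $e\in I$, which contradicts maximality at $\bar q$. So each line in direction $\sigma$ carries $O(1+\zeta\sqrt u)$ restricted labels of the group. The grid is covered by $O(u^{(r-1)/2})$ such lines. ∎

**Lemma 7:** Let $G$ be a closed component of dimension $r$. For $\delta>0$, let $\Sigma=\{q\in Q_G:|H(q)-h|\le\delta\}$. Uniformly in $h$:

a) $\mathcal N_u(\Sigma)\le C\left(u^{(r-1)/2}+\delta^{1/4}u^{r/2}\right)$.

b) If $r\ge2$ and $\delta\le b(\log u)/u$ for a fixed $b$, then $\mathcal N_u(\Sigma)\le Cu^{(r-1)/2}$.

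*Proof:* Let $Z=\{q\in Q_G:H(q)\ge\min(h+2\delta,\log\alpha)\}$. This set is compact and convex, and it contains $\pi$. We may disregard the single point $\pi$. Any other $q\in\Sigma$ lies outside $Z$. Let

$$\bar q=(1-\eta)q+\eta\pi\in\partial Z,\qquad0<\eta\le1,$$

be the first point of $Z$ on the segment from $q$ to $\pi$. Put $\rho=\|q-\pi\|$. By concavity and (3),

$$3\delta\ge H(\bar q)-H(q)\ge c\eta\rho^2.\tag{11}$$

Thus $\|\bar q-q\|=\eta\rho\le C\sqrt\delta$, and Lemma 6 with $\zeta=C\delta^{1/4}$ gives (a).

For (b) we may assume that $u$ is large. The points with $\rho\le u^{-1/2}\log u$ have $O((\log u)^{|E|})=O(\sqrt u)$ labels. By Lemma 6, it suffices to show that $\Delta(q,\bar q)\le Cu^{-1/2}$ for all other points. Let $\rho_0=\frac12\min_e\pi_e$.

*Case 1: $\rho\le\rho_0$.* All entries of $q$ and $\bar q$ are at least $\rho_0$. By (11), $\Delta(q,\bar q)\le C\eta\rho\le C\delta/\rho\le Cu^{-1/2}$.

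*Case 2: $\rho>\rho_0$ and $\min_eq_e\ge u^{-1/2}$.* Now (11) gives $\eta\le C\delta$, so $\Delta(q,\bar q)\le\eta u^{1/4}\le Cu^{-1/2}$.

*Case 3: $\rho>\rho_0$ and $\min_eq_e<u^{-1/2}$.* Again $\eta\le C\delta$, so $0<\min_e\bar q_e\le2u^{-1/2}$. Put $\bar p_e=\bar q_e/\bar q_{s(e)}$. Some state has $\bar q_s\ge1/k$, and every edge of $G$ ends a path of length at most $k$ from that state. Since $\bar q$ is balanced,

$$\min_e\bar q_e\ge k^{-1}\left(\min_e\bar p_e\right)^k.$$

It follows that $\langle\pi,-\log\bar p\rangle\ge c\log u$. By (2),

$$H(\bar q)=(1-\eta)\langle q,-\log\bar p\rangle+\eta\langle\pi,-\log\bar p\rangle\ge(1-\eta)H(q)+c\eta\log u.$$

Hence $3\delta\ge\eta(c\log u-\log\alpha)$. So $\eta\le C/u$, and $\Delta(q,\bar q)\le\sqrt\eta\le Cu^{-1/2}$. ∎

*Proof of (7):* Fix a class, let $G_1,\dots,G_m$ be the components it visits, and define $D$ and $\ell$ as for a chain. By Lemmas 3 and 5, it suffices to show that $O(\Phi_F(n))$ of its cells contain a type satisfying (9). One case will be handled directly instead.

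If $n_i>0$, close the walk in $G_i$ by adding fewer than $k$ edges, and normalize its counts. This gives $q^i\in Q_{G_i}$ with $\Delta(q^i,N^i/n_i)\le\sqrt{k/u_i}$. Up to a constant factor, we may therefore count the labels of $q^i$. By Lemma 6, the total number of cells in the class is at most

$$C\prod_i\Big(1+\sum_{1\le u_i\le n}u_i^{d_i/2}\Big)\le Cn^{D/2}(\log n)^\ell,\tag{12}$$

where the sums run over powers of $9/8$.

If $G_m$ is not closed, appending a closed component shows that $\Phi_F(n)\ge n^{(D+1)/2}$, so (12) suffices. It also suffices if $G_m$ is closed and $\ell\le m-2$.

We are left with the case in which $G_m$ is closed and all earlier components are cycles. Then $D=d_m$. Deleting the bridges and closing the last walk shows that, for $n_m>0$,

$$H(N)=n_mH(q^m)+O(\log n).\tag{13}$$

Suppose first that $m=1$. The class determines $n_1=n-O(1)$, and hence $u_1$. By (9) and (13), $H(q^1)$ is within $O((\log n)/n)$ of $(\log t)/n$. If $D\ge2$, Lemma 7(b) gives $O(n^{(D-1)/2})$ cells.

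If $m=D=1$, then $\alpha=2$ and $G_1$ is one absorbing state. Every score is then an affine function of the number of ones on this class. The $M_g$ induce at most three orders on the class, so it contributes at most $3t$ strings to $W_t$.

Suppose finally that $m\ge2$. Fix $u_1,\dots,u_{m-1}$ and let $U$ be their maximum. Each cycle has $O(1)$ labels at its given scale, and $n-n_m=O(U+1)$. By (9) and (13), $H(q^m)$ is within $\delta=C(U+\log n)/n$ of $(\log t)/n$. Apply Lemma 7(a) and sum over $u_m$. Including the cells with $n_m=0$, we obtain at most

$$C\left(n^{(D-1)/2}\log n+\delta^{1/4}n^{D/2}\right)\le Cn^{D/2}\left((U/n)^{1/4}+n^{-1/5}\right)$$

cells. For each $U$ there are $O((\log n)^{m-2})$ choices of $u_1,\dots,u_{m-1}$. The last parenthesis has a bounded sum as $U$ runs over zero and the powers of $9/8$ between $1$ and $n$. The total is $O(n^{D/2}(\log n)^{m-2})$, as required. This proves (7) and Theorem 2(b). ∎

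## PROOF OF THEOREM 3

Let $S_U(t)$ be the union of the sets $W_t$ of the machines in $\mathcal F$. These unions are nested. An accepted set of size $t$ consists of the first $t$ strings of some $M_g$, so it lies in $S_U(t)$. The upper bound now follows from (7).

Conversely, given a universal discriminator, let $M$ order the strings by the least $t$ for which $x\in S_U(t)$. For positive $\theta$, the set $\{y:P_\theta(y)\ge P_\theta(x)\}$ is accepted with $g=\log\theta$. Therefore

$$M(x)\le|S_U(\overline M_\theta(x))|\le\alpha^{n\varepsilon}\,\overline M_\theta(x).$$

Theorem 2(a) gives $\alpha^{n\varepsilon}\ge c_F\Phi_F(n)$ for each $F\in\mathcal F$.

For the last assertion, put $d=(\alpha-1)k$. Each component of a chain except the last has an outgoing bridge, so $D\le d-(m-1)$. The logarithmic factor in (1) occurs only when $m\ge3$. Hence $\Phi_F(n)=O(n^{(d-1)/2})$ for every machine with at most $k$ states. A strongly connected machine with $k$ states attains this order. ∎

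## TWO EXAMPLES

**Example 1: Ordering by empirical entropy is not optimal.** Let $S=A=\{0,1,2\}$, $f(s,a)=a$, and $z_0=0$. Then $\Phi_F(n)=n^{5/2}$. For $n=8r+1$, take $x=0^{4r}(1122)^r1$, so that

$$h_n:=H(N(x))=4r\log2+\log n+O(1).$$

Let $p(0|0)=2/3$ and $p(1|0)=1/3$, and let the letters $1,2$ each have probability $1/2$ at the other two states. The strings at least as probable as $x$ are $0^n$ and the strings $0^j1y$ with $j\ge4r$ and $y$ over $\{1,2\}$. Thus $M_\theta(x)\le2^{4r+1}\le Cn^{-1}\exp h_n$.

Choose a positive balanced probability vector $q$ with $H(q)=\frac12\log2$. By concavity, $V$ has a basis of integer vectors $v^1,\dots,v^6$ such that the derivative of $H$ at $q$ along $v^1$ is positive. Start from a type $nq+O(\sqrt n)$, and add integer multiples of $v^2,\dots,v^6$ with coefficients at most $cn$ in absolute value, where $c$ is small.

For each of these $\Omega(n^5)$ choices, adding a suitable integer multiple of $v^1$ gives a type with all entries of order $n$ and $h_n-C\le H<h_n$. By (8), each such type contains $\Omega(n^{-3}\exp h_n)$ strings. So $\Omega(n^2\exp h_n)$ strings have smaller empirical entropy than $x$, and the ratio at $x$ is $\Omega(n^3)$.

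**Example 2: Unifilarity cannot be dropped.** We show that every $y\in A^n$ is the unique most probable string of some three-state source with probabilities $p(a,z'|z)$ and a random initial state. Taking $y$ last in a given ordering then yields the ratio $\alpha^n$. The construction uses radix expansions, as in Rabin's probabilistic automata [12].

Let $A=\{0,\dots,\alpha-1\}$ and

$$\phi_a(r)=-(r-a-\tfrac12)^2+\frac1\alpha\sum_{b\in A}(r-b-\tfrac12)^2=\phi_a^0+\phi_a^1r.$$

Define linear maps of $\mathbb R^3$ by

$$T_a(w,u,v)=\alpha^{-1}\left(w+\delta(\phi_a^0u+\phi_a^1v),\ \delta u,\ \delta\alpha(v-au)\right).$$

Start from $(1,\delta,\delta r_1)$, where $r_1=\sum_iy_i\alpha^{1-i}+\frac12\alpha^{1-n}$.

In the basis $(1,1,0)$, $(1,0,1)$, $(1,-1,-1)$, this vector and all the $T_a$ have positive entries for small $\delta>0$. The sum of the coefficients in that basis is the first coordinate, which $\sum_aT_a$ preserves. We therefore have a three-state source, and

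$$\alpha^nP(x)=1+\sum_{i=1}^n\delta^{i+1}\phi_{x_i}(r_i),\qquad r_{i+1}=\alpha(r_i-x_i).$$

If $x$ first differs from $y$ at position $i$, then $y_i<r_i<y_i+1$, so $\phi_{y_i}(r_i)>\phi_{x_i}(r_i)$. For sufficiently small $\delta$, it follows that $P(y)>P(x)$ for every $x\ne y$.
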